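# A globally convergent Newton-type method for multiobjective optimization with R-quadratic rate under the second-order sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Newton-type methods for unconstrained, possibly nonconvex, multiobjective problems. Superlinear rates for such methods are usually proved when the Hessians, or a weighted sum of them, are positive definite. We replace this hypothesis by the standard second-order sufficient condition, which concerns only critical directions and lets the multiplier depend on the direction. Our main method computes global minimizers of cubically regularized models in which an adaptive multiple of the mean objective is added to each objective. Suppose that the Hessians are locally Lipschitz and that the method does not stop at a Pareto critical point. If one limit point satisfies the sufficient condition, then the whole sequence converges to it R-quadratically, and the errors obey $r_{k+1}=O(r_k^2\log(1/r_k))$. No convexity, rank condition or strict complementarity is needed. The logarithm disappears if the condition holds with every multiplier, in particular if the multiplier is unique. For bounded sequences, a growth condition extends the R-quadratic rate to nonisolated limits. The method retains global convergence and, under the usual assumptions, the $O(\varepsilon^{-3/2})$ evaluation bound. Examples show that existing Newton-type methods can be linear or slower under our hypotheses.

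**Keywords:** Multiobjective optimization, Newton method, cubic regularization, second-order sufficient condition, quadratic convergence

**AMS subject classifications:** 49M15, 65K05, 90C26, 90C29

## 1 Introduction

In a multiobjective problem, several functions of the same variable compete, and a solution is a point at which none of them can be lowered without raising another. Descent methods look for such *Pareto optimal* points by improving on a starting point in all objectives, with no weights supplied by the user. One would like them to converge from any starting point and to be fast near any nondegenerate solution.

Fliege, Graña Drummond and Svaiter [8] introduced the multiobjective Newton method. They proved superlinear and quadratic rates when all Hessians are positive definite; see also [17]. Gonçalves, Lima and Prudente [13] extended the method to nonconvex problems through Hessian shifts, safeguarded directions and a nonmonotone line search. Every limit point of their method is Pareto critical [13, Theorem 12]. The rates of [8] are recovered near a solution at which *every* Hessian is positive definite, provided that two parameters are small in terms of the local eigenvalues [13, Theorem 13].

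Later work strengthened the global theory. Regularized models yield an $\varepsilon$-critical point in $O(\varepsilon^{-3/2})$ iterations [3, 10, 12], and global rates for convex problems are given in [18]. The local hypothesis has changed less. The quadratic rate in [12] assumes that each objective is strongly convex on a level set. Chen and Yang [7, Theorem 3.1] obtain a superlinear rate when only a limiting weighted sum of the Hessians is positive definite. They also assume convergence of the iterates, unit step sizes and a Dennis–Moré condition. A different approach [9] refines points by solving auxiliary scalar constrained problems.

For one objective, a positive definite Hessian is exactly the second-order sufficient condition. For several objectives the sufficient condition, called (SO) below, is much weaker. It allows flat objectives, concave parts of the Pareto frontier, and points at which no single multiplier certifies optimality. Section 5 shows that the methods of [8, 12, 13] need not converge superlinearly under (SO).

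We propose a method, Algorithm 2, that does. Its iterates satisfy $F(x^k)\le F(x^0)$, its limit points are Pareto critical, and it retains the known complexity bound (Theorems 8 and 10). When the Hessians are locally Lipschitz and the sequence is infinite, we prove the following for every value of its single parameter.

- If one limit point satisfies (SO), the sequence converges to it R-quadratically, with errors $r_{k+1}=O(r_k^2\log(1/r_k))$. The same rates hold for a bounded sequence whose limit points satisfy a growth condition that permits nonisolated solutions (Theorem 12).
- If (SO) holds with every multiplier, the rate is Q-quadratic (Theorem 12). This includes the setting of [13, Theorem 13] (Corollary 15).
- If all objectives are convex and one is strongly convex, the rate is R-quadratic from any starting point (Corollary 14).

The method adds $\tau$ times the mean objective to each objective and takes a cubically regularized Newton step. If all later iterations use at most half the current $\tau$, comparing the new iterate with the limit gives a quadratic estimate. The main work is to choose $\tau$ so that this eventually happens at every iteration, while $\tau$ remains large compared with the unknown error.

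Several ingredients are borrowed. Cubic regularization and its complexity analysis come from [5, 15], and our inexactness criterion is that of [12]. Adding a small multiple of the sum of the objectives is the augmentation of Steuer and Choo [16], and corresponds to dilating the ordering cone as in Henig [14]. Domination of the iterates by their limit is used to derive rates in [6, 7]. In scalar optimization, fast convergence is known under quadratic growth and the Mangasarian–Fromovitz condition [1], and under an error bound [19]. To our knowledge, the rule for $\tau$ and the rates under (SO) are new.

The result has a computational price. Algorithm 2 needs global minimizers of several models per iteration. These models are convex when the current Hessians are positive semidefinite, but in general they are harder than the convex subproblems of [13]. If (SO) holds with every multiplier, approximate stationary points of the models suffice (Theorem 9).

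Section 2 collects the second-order conditions and introduces the model. Section 3 analyzes a general algorithm, and Section 4 establishes rates for two of its instances. Section 5 contains examples and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1\in\mathbb R^m$ for the vector of ones and $\Delta$ for the unit simplex of $\mathbb R^m$. The mean of the components of $v\in\mathbb R^m$ is $\bar v$. Inequalities between vectors are componentwise. We consider

$$\min_{x\in\mathbb R^n}F(x),\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable with Jacobian $JF$. Define

$$H(x,d):=\big(\langle\nabla^2F_j(x)d,d\rangle\big)_{j=1}^m,\qquad s(x):=\min_{\lambda\in\Delta}\|JF(x)^T\lambda\|,$$

and let $\Lambda(x):=\{\lambda\in\Delta\mid JF(x)^T\lambda=0\}$ be the set of *multipliers*. The function $s$ is continuous, and $x$ is *Pareto critical* if $s(x)=0$. At any other point there is $d$ with $JF(x)d<0$. A point $x^*$ is *(locally) Pareto optimal* if no (nearby) $x$ satisfies $F(x)\le F(x^*)$ and $F(x)\ne F(x^*)$.

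### 2.1 Second-Order Conditions

Let $x^*$ be Pareto critical and set $X^*:=\{y\mid F(y)=F(x^*)\}$. We use three conditions.

**(SO)** For every $d\ne0$ with $JF(x^*)d\le0$, we have $\langle\lambda,H(x^*,d)\rangle>0$ for *some* $\lambda\in\Lambda(x^*)$.

**(SO⁺)** For every $d\ne0$ with $JF(x^*)d\le0$, we have $\langle\lambda,H(x^*,d)\rangle>0$ for *every* $\lambda\in\Lambda(x^*)$.

**(QG)** There is $c>0$ such that $\|F(x)-F(x^*)\|_\infty\ge c\,\operatorname{dist}(x,X^*)^2$ for all $x$ near $x^*$.

Condition (SO) is classical, and its version with a nonstrict inequality is necessary for local Pareto optimality; see [2, 11]. It coincides with (SO⁺) when the multiplier is unique. Positive definiteness of all Hessians implies (SO⁺). The following standard fact shows that (QG) is the weakest of the three.

**Lemma 1.** *If (SO) holds at $x^*$, then there is $c>0$ such that*

$$\max_j\,[F_j(x)-F_j(x^*)]\ge c\|x-x^*\|^2\quad\text{for all }x\text{ near }x^*.\tag{2}$$

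*In particular, $x^*$ is locally Pareto optimal and satisfies (QG).*

*Proof.* Otherwise there are $z^l\to x^*$ with $r_l:=\|z^l-x^*\|>0$ and $F(z^l)-F(x^*)\le(r_l^2/l)\mathbf 1$. We may assume that $(z^l-x^*)/r_l\to d$. Then $\|d\|=1$ and $JF(x^*)d\le0$. For every $\lambda\in\Lambda(x^*)$, Taylor's formula gives

$$\frac{r_l^2}{l}\ge\langle\lambda,F(z^l)-F(x^*)\rangle=\frac{r_l^2}{2}\big(\langle\lambda,H(x^*,d)\rangle+o(1)\big),$$

contradicting (SO). □

Condition (SO⁺) gives an error bound at points that are almost dominated by $x^*$.

**Lemma 2.** *If (SO⁺) holds at $x^*$, then there is $\delta>0$ such that $\delta\|z-x^*\|\le\|JF(z)^T\lambda\|$ whenever $\|z-x^*\|\le\delta$, $\lambda\in\Delta$,*

$$\langle\lambda,F(z)-F(x^*)\rangle\ge0\quad\text{and}\quad F(z)-F(x^*)\ge-\delta\|z-x^*\|\mathbf 1.$$

*Proof.* Suppose that, for each $l$, the pair $(z^l,\lambda^l)$ violates the claim with $\delta=1/l$. Then $r_l:=\|z^l-x^*\|\in\,]0,1/l]$. Passing to a subsequence, let $\lambda^l\to\lambda$ and $(x^*-z^l)/r_l\to d$. We obtain $\lambda\in\Lambda(x^*)$, $\|d\|=1$ and $JF(x^*)d\le0$. Expansion about $z^l$ gives

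$$0\ge\langle\lambda^l,F(x^*)-F(z^l)\rangle\ge-\frac{r_l^2}{l}+\frac{r_l^2}{2}\big(\langle\lambda,H(x^*,d)\rangle+o(1)\big),$$

contradicting (SO⁺). □

### 2.2 The Augmented Cubic Model

Given $x\in\mathbb R^n$, $\sigma>0$ and $\tau\in[0,1]$, define

$$u(d):=JF(x)d+\tfrac12H(x,d)+\sigma\|d\|^3\mathbf 1,\tag{3}$$

$$M_{x,\sigma,\tau}(d):=\max_j u_j(d)+\tau\bar u(d),\qquad p(d):=-\bar u(d).\tag{4}$$

Thus $p(d)$ is the predicted decrease of the mean objective $\bar F$. We omit the subscripts of $M$ when they are clear. For $\tau=0$, this is the model of [12].

**Lemma 3.** *The following statements hold.*

*(a) If $M(d)\le0$, then $p(d)\ge-M(d)/2\ge0$ and $u(d)\le\tau p(d)\mathbf 1$.*

*(b) If $x$ ranges over a bounded set and $\sigma$ is bounded away from zero, then $\|d\|$ and $p(d)$ are uniformly bounded over all $\tau\in[0,1]$ and all $d$ with $M(d)\le0$.*

*(c) $M$ has a global minimizer. Each global minimizer $d$ satisfies $M(d)\le0$ and $\sum_j\lambda_j\nabla u_j(d)=0$, where $\lambda=(\mu+\tau\mathbf 1/m)/(1+\tau)\in\Delta$ for some $\mu\in\Delta$.*

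*Proof.* We have $M(d)\ge-(1+\tau)p(d)$ and $\max_ju_j(d)=M(d)+\tau p(d)$, which give (a). Item (b) follows from $p(d)\ge0$ and

$$\sigma\|d\|^3+p(d)\le\|\nabla\bar F(x)\|\|d\|+\tfrac12\|\nabla^2\bar F(x)\|\|d\|^2.$$

Finally, $M$ is continuous and coercive, and $M(0)=0$. The equation in (c) is the optimality condition for the maximum of the smooth functions $u_j+\tau\bar u$. □

## 3 A General Algorithm and Its Global Convergence

A step with $\tau>0$ may increase some objectives. The following scheme charges such increases to a credit $b_k$ earned in earlier steps.

**Algorithm 1.** *(A General Algorithm with Augmented Cubic Models)*

**Step 0.** Choose $x^0\in\mathbb R^n$, $\sigma_{\rm ini}>0$ and $\Gamma\ge0$. Set $b_0=0$ and $k\leftarrow0$.

**Step 1.** If $s(x^k)=0$, **stop**. Otherwise set $\sigma\leftarrow\sigma_{\rm ini}$.

**Step 2.** With $x=x^k$ in (3)–(4), find $\tau\in[0,1]$, $d\in\mathbb R^n$ and $\lambda\in\Delta$ such that

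$$M(d)\le0,\qquad\Big\|\sum_j\lambda_j\nabla u_j(d)\Big\|\le\Gamma\|d\|^2,\tag{5}$$

$$\tau(1+p(d))\le b_k.\tag{6}$$

**Step 3.** If

$$F(x^k+d)\le F(x^k)+u(d)-\tfrac\sigma2\|d\|^3\mathbf 1,\tag{7}$$

go to Step 4. Otherwise *reject* $\sigma$, set $\sigma\leftarrow2\sigma$ and return to Step 2.

**Step 4.** Set $(\sigma_k,\tau_k,d^k,\lambda^k,p_k):=(\sigma,\tau,d,\lambda,p(d))$ and

$$x^{k+1}:=x^k+d^k,\qquad b_{k+1}:=b_k-\tau_kp_k+\tfrac{\sigma_k}4\|d^k\|^3.$$

Set $k\leftarrow k+1$ and go to Step 1.

Since $s(x^k)>0$ at Step 2, condition (5) forces $d^k\ne0$. The vector $C^k:=F(x^k)+b_k\mathbf 1$ plays the role of the nonmonotone reference value in [13].

**Lemma 4.** *At every completed iteration, $b_{k+1}>b_k/(1+p_k)\ge0$ and*

$$F(x^{k+1})\le F(x^k)+\big(\tau_kp_k-\tfrac{\sigma_k}2\|d^k\|^3\big)\mathbf 1,\tag{8}$$

$$\bar F(x^{k+1})\le\bar F(x^k)-p_k-\tfrac{\sigma_k}2\|d^k\|^3,\tag{9}$$

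$$F(x^{k+1})\le C^{k+1}\le C^k-\tfrac{\sigma_k}4\|d^k\|^3\mathbf 1\le F(x^0).\tag{10}$$

*Proof.* By (6), $\tau_kp_k\le b_kp_k/(1+p_k)$, which gives the first claim. Inequality (8) follows from (7) and Lemma 3(a), and (9) is the mean of (7). Adding the update of $b_k$ to (8) and using $C^0=F(x^0)$ gives (10). □

We next control the regularization parameter.

**Lemma 5.** *Let $B\subset\mathbb R^n$ be bounded. There is a bounded function $\varphi$, with $\varphi(\sigma)\to0$ as $\sigma\to\infty$, such that every $\sigma$ rejected at an iterate $x^k\in B$ satisfies $\sigma s(x^k)\le\varphi(\sigma)$. If the Hessians are locally Lipschitz, the values rejected at iterates in $B$ are bounded.*

*Proof.* By Lemma 3(b), all trial steps from $B$ have length at most some $R$. Let $\omega$ be a bounded nondecreasing modulus of continuity for all the Hessians on a closed ball containing the $R$-neighborhood of $B$.

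The second-order Taylor remainder is at most $\omega(\|d\|)\|d\|^2/2$. Hence failure of (7) implies $\sigma\|d\|\le\omega(\|d\|)\le\omega(R)$. Then (5) yields

$$s(x^k)\le\big(\max_j\|\nabla^2F_j(x^k)\|+3\sigma\|d\|+\Gamma\|d\|\big)\|d\|\le\kappa\|d\|,$$

with $\kappa$ independent of $k$ and $\sigma$. Therefore

$$\sigma s(x^k)\le\kappa\,\omega(\|d\|)\le\kappa\,\omega(\omega(R)/\sigma)=:\varphi(\sigma).$$

If the Hessians are $L$-Lipschitz on the ball, the remainder is at most $L\|d\|^3/6$, so (7) holds whenever $\sigma\ge L/3$. □

**Theorem 6.** *Algorithm 1 is well defined.*

*Proof.* Since $b_k\ge0$, Step 2 can always be executed with $\tau=0$ and a global minimizer of $M$. Since $s(x^k)>0$, Lemma 5 allows only finitely many rejections in iteration $k$, whatever choices are made at Step 2. □

From now on, statements about limit points refer to infinite sequences.

**Lemma 7.** *Let $x^*$ be a limit point of a sequence generated by Algorithm 1, and set $S_k:=\bar F(x^k)-\bar F(x^*)$. Then:*

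*(a) $0<S_k\to0$, $\sum_{l\ge k}p_l\le S_k$, $d^k\to0$ and $\inf_{k\ge1}b_k>0$;*

*(b) for all $k$,*

$$F(x^*)-F(x^k)\le\Big(\sup_{l\ge k}\tau_l\Big)S_k\mathbf 1,\tag{11}$$

$$\|F(x^k)-F(x^*)\|_\infty\le2mS_k;\tag{12}$$

*(c) if $x^*$ satisfies (SO), then $x^k\to x^*$.*

*Proof.* (a) By (9), $\bar F(x^k)$ decreases strictly, and its limit is $\bar F(x^*)$. Summing (9) gives the claims on $p_l$ and $d^k$. Lemma 4 gives $b_k\ge b_1\exp(-\sum_lp_l)>0$ for $k\ge1$.

(b) Sum (8) from $k$ onward and pass to the limit along a subsequence converging to $x^*$. This gives (11). Thus the components of $F(x^k)-F(x^*)$ are at least $-S_k$. Since they add up to $mS_k$, (12) follows.

(c) Choose $r>0$ such that (2) holds when $\|x-x^*\|\le2r$. For large $k$, we have $\|d^k\|\le r$ and $2mS_{k+1}\le cr^2$. For such $k$, (2) and (12) show that $\|x^k-x^*\|\le r$ implies $\|x^{k+1}-x^*\|\le r$. Hence the iterates eventually remain in this ball, where $c\|x^k-x^*\|^2\le2mS_k\to0$. □

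We will also use the following consequence of (5):

$$\|JF(x^{k+1})^T\lambda^k\|\le(3\sigma_k+\Gamma)\|d^k\|^2+\max_j\|\nabla F_j(x^{k+1})-\nabla F_j(x^k)-\nabla^2F_j(x^k)d^k\|.\tag{13}$$

**Theorem 8.** *Let $\{x^k\}$ be generated by Algorithm 1.*

*(a) Every limit point is Pareto critical.*

*(b) Suppose that the Hessians are $L$-Lipschitz and $D:=\min_j[F_j(x^0)-\inf F_j]<\infty$. Put $\sigma_{\max}:=\max\{\sigma_{\rm ini},2L/3\}$. For every $\varepsilon>0$, the number of indices $k\ge1$ with $s(x^k)>\varepsilon$ is at most*

$$\frac{4D}{\sigma_{\rm ini}}\left(\frac{L/2+3\sigma_{\max}+\Gamma}{\varepsilon}\right)^{3/2}.$$

*Each iteration evaluates the derivatives once and $F$ at most $1+\log_2(\sigma_{\max}/\sigma_{\rm ini})$ times.*

*Proof.* (a) Suppose that a subsequence converges to $x^*$ with $s(x^*)>0$. Either $\sigma_k=\sigma_{\rm ini}$ or $\sigma_k/2$ was rejected, so $\sigma_k$ is bounded on this subsequence by Lemma 5. Since $d^k\to0$, (5) gives $s(x^k)\to0$ on the subsequence, a contradiction.

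(b) No $\sigma\ge L/3$ is rejected. Hence $\sigma_k\le\sigma_{\max}$, which also bounds the evaluations. By (13), $s(x^{k+1})\le(L/2+3\sigma_{\max}+\Gamma)\|d^k\|^2$. By (10), $\sum_k\|d^k\|^3\le4D/\sigma_{\rm ini}$. These two inequalities give the bound. □

The exponent in (b) is that of [3, 12]. Among dimension-free bounds it cannot be improved, even for $m=1$ [4].

## 4 Newton-type Methods and Their Convergence Rates

We study two instances of Algorithm 1. The first is monotone, allows inexact subproblem solutions and is fast under (SO⁺). The second adapts $\tau$ and is fast under (SO).

### 4.1 Newton Method without Augmentation

Taking $\tau=0$ throughout gives a monotone variant of the method of [12]. Its rate needs no convexity.

**Theorem 9.** *Let $\{x^k\}$ be generated by Algorithm 1 with $\tau_k=0$ for all $k$. If a limit point $x^*$ satisfies (SO⁺), then $x^k\to x^*$ Q-superlinearly. If, in addition, the Hessians are locally Lipschitz, the convergence is Q-quadratic.*

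*Proof.* By Lemma 7, $0<r_k:=\|x^k-x^*\|\to0$ and $F(x^*)\le F(x^k)$. Lemma 2 therefore gives $\delta r_k\le s(x^k)$ for large $k$.

By Lemma 5, either $\sigma_k=\sigma_{\rm ini}$ or $\sigma_ks(x^k)\le2\varphi(\sigma_k/2)$. Since $s(x^k)\to0$, the product $\sigma_ks(x^k)$ tends to zero both on subsequences where $\sigma_k$ is bounded and on those where $\sigma_k\to\infty$. Hence $\sigma_kr_k\to0$. For $\lambda^*\in\Lambda(x^*)$, (8) gives

$$\tfrac{\sigma_k}2\|d^k\|^3\le\langle\lambda^*,F(x^k)-F(x^*)\rangle=O(r_k^2).$$

Thus $(\sigma_k\|d^k\|)^3=O(\sigma_k^2r_k^2)\to0$. Now (13) yields

$$\delta r_{k+1}\le s(x^{k+1})=o(\|d^k\|)=o(r_k+r_{k+1}),$$

so $r_{k+1}=o(r_k)$. With locally Lipschitz Hessians, $\{\sigma_k\}$ is bounded and (13) gives $\delta r_{k+1}=O(\|d^k\|^2)=O(r_k^2)$. □

Example 1 below shows that (SO⁺) cannot be replaced by (SO) in this theorem.

### 4.2 Newton Method with Adaptive Augmentation

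Call the numbers $1,\frac12,\frac14,\dots$ *dyadic*.

**Algorithm 2.** *(A Newton Algorithm with Adaptive Augmentation)* Run Algorithm 1 with $\Gamma=0$ and execute Step 2 as follows. In each case, take $\lambda$ from Lemma 3(c).

**Step 2.0.** If $k=0$, set $\tau=0$, compute a global minimizer $d$ of $M_{x^0,\sigma,0}$ and go to Step 3. Otherwise set $\tau\leftarrow1$.

**Step 2.1.** Compute a global minimizer $d$ of $M_{x^k,\sigma,\tau}$.

**Step 2.2.** If (6) holds and

$$p(d)\ge\tau^5\quad\text{or}\quad\tau<\tau_{k-1},\tag{14}$$

go to Step 3. Otherwise set $\tau\leftarrow\tau/2$ and return to Step 2.1.

Test (14) forces $\tau$ to decrease from one iteration to the next unless the model predicts a large gain. Restarting the search at $\tau=1$ keeps $\tau$ from becoming too small prematurely. The search needs no new evaluations of $F$ or its derivatives.

**Theorem 10.** *Algorithm 2 is a well-defined instance of Algorithm 1. In particular, Theorem 8 applies to it.*

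*Proof.* Fix $k\ge1$ and $\sigma$. Since $x^k$ is not Pareto critical, there are $\hat d$ and $a>0$ with $u(\hat d)\le-a\mathbf 1$. Hence $\min M\le-a$ for every $\tau$. By Lemma 3, the values $p(d)$ at Step 2.1 are bounded above and are at least $a/2$. Since $b_k>0$, both (6) and (14) hold for small $\tau$. Lemma 3(c) gives (5), and the loop on $\sigma$ is finite as in Theorem 6. □

The discarded values of $\tau$ provide lower bounds on the model.

**Lemma 11.** *Suppose that a sequence generated by Algorithm 2 has a limit point. Then $\tau_k\to0$. Moreover, for every bounded set $B$ there is $\hat\tau\in\,]0,1]$ with the following properties whenever $k\ge1$ and $x^k\in B$. Every trial with $\tau\le\hat\tau$ satisfies (6), and*

$$M_{x^k,\sigma_k,\tau}(d)>-2\tau^5\quad\text{for all }d\in\mathbb R^n\text{ and all dyadic }\tau\in\,]\tau_k,\hat\tau].\tag{15}$$

*Proof.* Let $a>0$. For large $k$ we have $p_k<a^5$, so (14) gives $\tau_k\le\max\{a,\tau_{k-1}/2\}$. Thus $\limsup\tau_k\le a$, and $\tau_k\to0$.

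Let $P$ bound the trial values $p(d)$ at iterates in $B$, and put $\hat\tau:=\min\{1,\inf_{k\ge1}b_k/(1+P)\}$. Then (6) holds for $\tau\le\hat\tau$. A dyadic $\tau\in\,]\tau_k,\hat\tau]$ was tried with $\sigma=\sigma_k$ and discarded, so the corresponding minimizer satisfies $p(d)<\tau^5$. Lemma 3(a) now gives (15). □

We can now prove the main result.

**Theorem 12.** *Assume that the Hessians are locally Lipschitz, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 2. Suppose that either*

*(i) some limit point satisfies (SO), or*

*(ii) $\{x^k\}$ is bounded and every limit point satisfies (QG).*

*Then $\{x^k\}$ converges to a Pareto critical point $x^*$, which is locally Pareto optimal in case (i). There are $C>0$ and $q\in\,]0,1[$ such that $r_k:=\|x^k-x^*\|$ satisfies, for all large $k$,*

$$r_k\le q^{2^k}\qquad\text{and}\qquad r_{k+1}\le C\,r_k^2\log(1/r_k).\tag{16}$$

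*If $x^*$ satisfies (SO⁺), then $r_{k+1}=O(r_k^2)$.*

*Proof.* By Lemmas 1 and 7(c), (i) implies (ii), so assume (ii). By (12), all limit points have the same value $F^*$ and hence the same closed set $X^*$. Let $y^k$ be a nearest point of $X^*$ to $x^k$, and put $e_k:=\|x^k-y^k\|$. Since $S_k>0$, we have $e_k>0$.

Finitely many open neighborhoods given by (QG) cover the compact set of limit points, and their union contains all late iterates. By (12), there is $c_1>0$ such that, for large $k$,

$$e_k^2\le c_1S_k.\tag{17}$$

Let $u^k$ be the map (3) for $x=x^k$ and $\sigma=\sigma_k$, and define the model error

$$E^k(y):=F(x^k)+u^k(y-x^k)-F(y).$$

By Lemma 5, $\{\sigma_k\}$ is bounded. Thus there is $K>0$, independent of $k$ and $j$, such that

$$E^k(x^k)=0,\qquad\|\nabla E_j^k(y)\|\le K\|y-x^k\|^2\quad\text{if }\|y-x^k\|\le1.\tag{18}$$

Since $d^k\to0$ and $e_k\to0$, this bound applies to all points used below when $k$ is large.

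Call $k\ge1$ a *peak* if $\tau_l\le\tau_k/2$ for all $l>k$. For $k\ge1$ the numbers $\tau_k$ are dyadic and tend to zero. The last index attaining the maximum of any tail is therefore a peak, so there are infinitely many peaks. We divide the rest of the proof into five parts.

*Part 1: a quadratic estimate at peaks.* Let $k$ be a large peak and $y\in X^*$. Put

$$v:=u^k(y-x^k)-u^k(d^k)=[F^*-F(x^{k+1})]+[E^k(y)-E^k(x^{k+1})],$$

and let $\eta(y)$ be the largest component of the second bracket. The first bracket has mean $-S_{k+1}$, and by (11) its components are at most $\tau_kS_{k+1}/2$. Since $d^k$ globally minimizes $M=M_{x^k,\sigma_k,\tau_k}$,

$$0\le M(y-x^k)-M(d^k)\le\max_jv_j+\tau_k\bar v\le-\tfrac{\tau_k}2S_{k+1}+(1+\tau_k)\eta(y).$$

Consequently,

$$0<\tau_kS_{k+1}\le4\eta(y)\quad\text{for all }y\in X^*.\tag{19}$$

First take $y=y^k$. By (18), $E_j^k(y^k)\le Ke_k^3$, and by (7), $E_j^k(x^{k+1})\ge\sigma_{\rm ini}\|d^k\|^3/2$. Thus (19) gives

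$$\|d^k\|\le c_2e_k,\qquad c_2:=(2K/\sigma_{\rm ini})^{1/3}.\tag{20}$$

Next take $y=y^{k+1}$. Since $e_{k+1}\le e_k+\|d^k\|$, the segment from $x^{k+1}$ to $y^{k+1}$ lies within distance $(1+2c_2)e_k$ of $x^k$. By (18) and (19),

$$\tau_kS_{k+1}\le c_3e_k^2e_{k+1},\qquad c_3:=4K(1+2c_2)^2.$$

Combining this with (17), we obtain

$$e_{k+1}\le\frac{c_1c_3e_k^2}{\tau_k},\qquad S_{k+1}\le\frac{c_1^3c_3^2S_k^2}{\tau_k^2}.\tag{21}$$

*Part 2: at a peak, $\tau_k$ is not too small.* We claim that every sufficiently large peak satisfies

$$S_k<128\,\tau_k^4.\tag{22}$$

Let $\tau\in[2\tau_k,\hat\tau]$ be dyadic, where $\hat\tau$ is given by Lemma 11 for a set containing all iterates. We have $u^k(y^k-x^k)=F^*-F(x^k)+E^k(y^k)$ and $\sup_{l\ge k}\tau_l=\tau_k$. By (15), (11), (18) and (17),

$$-2\tau^5<M_{x^k,\sigma_k,\tau}(y^k-x^k)\le(\tau_k-\tau)S_k+2Ke_k^3\le-\tfrac\tau2S_k+c_4S_k^{3/2},$$

where $c_4:=2Kc_1^{3/2}$.

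Choose the smallest dyadic $\tau\ge\max\{2\tau_k,4c_4\sqrt{S_k}\}$. For large $k$, it exists and is at most $\hat\tau$. The last display then gives $S_k<8\tau^4$. If $\tau>2\tau_k$, minimality implies $\tau<8c_4\sqrt{S_k}$ and hence $1<8^5c_4^4S_k$. This is false for large $k$. Therefore $\tau=2\tau_k$, which proves (22).

*Part 3: every large index is a peak.* By (21) and (22), $S_{k+1}=O(\tau_k^6)$ along the peaks. Thus every sufficiently large peak $k$ satisfies

$$S_{k+1}<(\tau_k/2)^5\quad\text{and}\quad\tau_k\le\hat\tau.$$

In iteration $k+1$, the value $\tau_k/2$ passes (6) and (14), so the search cannot go below it. Since $k$ is a peak, $\tau_{k+1}=\tau_k/2$.

Suppose that $k+1$ is not a peak, and let $l>k+1$ be the first index with $\tau_l\ge\tau_{k+1}$. Then $\tau_l\ge\tau_{l-1}$, and Lemma 7(a) gives

$$p_l\le S_{k+1}<\tau_{k+1}^5\le\tau_l^5.$$

This contradicts (14). By induction, all large indices are peaks, and $\tau_{k+1}=\tau_k/2$ for all large $k$.

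*Part 4: the rates.* Put $a_k:=2c_1c_3e_k/\tau_k$. By (17) and (22), $a_k=O(\tau_k)\to0$. By (21) and Part 3,

$$a_{k+1}\le a_k^2\quad\text{and}\quad e_{k+1}\le a_ke_k/2\le e_k/2$$

for large $k$. By (20), the steps are summable. Hence $x^k$ converges to some $x^*\in X^*$, which is Pareto critical by Theorem 8, and

$$e_k\le r_k\le\sum_{l\ge k}\|d^l\|\le2c_2e_k.$$

Since $\tau_k\to0$, we have $r_k\le a_k$ eventually. Fix a large $k_0$ with $a_{k_0}<1$, and put $q:=a_{k_0}^{2^{-k_0}}$. Then $r_k\le q^{2^k}$ for $k\ge k_0$. It follows that $1/\tau_k=O(2^k)=O(\log(1/r_k))$, and (21) gives the second inequality in (16).

*Part 5: the case (SO⁺).* For large $k$, (11) gives

$$F(x^{k+1})-F^*\ge-\tfrac{\tau_k}2S_{k+1}\mathbf 1.$$

Here $\tau_kS_{k+1}=o(r_{k+1})$, because $\bar F$ is locally Lipschitz. The form of $\lambda^k$ in Lemma 3(c) also gives

$$(1+\tau_k)\langle\lambda^k,F(x^{k+1})-F^*\rangle\ge-\tfrac{\tau_k}2S_{k+1}+\tau_kS_{k+1}\ge0.$$

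Thus Lemma 2 applies to $(x^{k+1},\lambda^k)$. By (13) and (20), $\delta r_{k+1}=O(\|d^k\|^2)=O(r_k^2)$. □

The lower bound (15) also restricts the possible limit points. For a class of convex problems, this makes (SO) automatic.

**Theorem 13.** *Assume that the Hessians are locally Lipschitz, and let $x^*$ be a limit point of an infinite sequence generated by Algorithm 2. For every $d$ with $JF(x^*)d=0$, there is $\lambda\in\Lambda(x^*)$ such that $\lambda>0$ and $\langle\lambda,H(x^*,d)\rangle\ge0$.*

*Proof.* By Lemma 5, there is a subsequence on which $x^k\to x^*$ and $\sigma_k\to\sigma^*$. By Lemma 11, $M_{x^*,\sigma^*,\tau}\ge-2\tau^5$ for all small dyadic $\tau$.

Let $w\in\mathbb R^n$ and $\alpha\ge0$ satisfy $a:=JF(x^*)w+\alpha H(x^*,d)\le0$. For the model at $x^*$, we have $u(h\sqrt\alpha\,d+h^2w/2)=h^2a/2+O(h^3)$ as $h\downarrow0$. Taking $h=\tau^{3/2}$ gives

$$-2\tau^5\le\bar a\,\tau^4/2+O(\tau^{9/2}).$$

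Hence $\langle\mathbf 1,a\rangle\ge0$. By Farkas' lemma, there are $\nu\in\mathbb R^m_+$ and $\beta\ge0$ such that

$$\langle\mathbf 1+\nu,\,JF(x^*)w+\alpha H(x^*,d)\rangle=\beta\alpha\quad\text{for all }(w,\alpha)\in\mathbb R^n\times\mathbb R.$$

Normalizing $\mathbf 1+\nu$ gives $\lambda$. □

The next result should be compared with [13, Corollary 14], which requires every Hessian to be positive definite.

**Corollary 14.** *Let the objectives be convex with locally Lipschitz Hessians. Suppose that $\sum_j\nabla^2F_j$ is positive definite everywhere and that $\{x\mid F(x)\le F(x^0)\}$ is bounded. Both conditions hold if one objective is strongly convex. Then Algorithm 2 either stops at a Pareto critical point or converges to a Pareto optimal point with the rates (16).*

*Proof.* By (10), an infinite sequence has a limit point $x^*$. Theorem 13 with $d=0$ gives $\lambda\in\Lambda(x^*)$ with $\lambda>0$. Since

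$$\sum_j\lambda_j\nabla^2F_j(x^*)\succeq\big(\min_j\lambda_j\big)\sum_j\nabla^2F_j(x^*)\succ0,$$

(SO) holds and Theorem 12 applies. The point $x^*$ minimizes the convex function $\langle\lambda,F\rangle$ with $\lambda>0$, so it is Pareto optimal. □

We also recover the rates of [13, Theorem 13] in their neighborhood form, without restrictions on the parameters.

**Corollary 15.** *Let $\hat x$ be a Pareto critical point at which all Hessians are positive definite. If $x^0$ is close enough to $\hat x$, every infinite sequence generated by Algorithm 1 has a limit point satisfying (SO⁺). Hence Theorem 9 applies when $\tau_k\equiv0$, and Algorithm 2 stops or converges Q-quadratically when the Hessians are locally Lipschitz.*

*Proof.* Let $V$ be a closed ball about $\hat x$ on which $\nabla^2F_j\succeq\gamma I$ for all $j$, with $\gamma>0$. Take $\hat\lambda\in\Lambda(\hat x)$, and put $g:=\langle\hat\lambda,F\rangle$ and $\rho:=\|x^0-\hat x\|$.

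Suppose that $x^k\in V$. By (10), $g(x^k)+b_k\le g(x^0)=g(\hat x)+O(\rho^2)$. Hence $\|x^k-\hat x\|=O(\rho)$ and $b_k=O(\rho^2)$. Lemma 3(a) and (6) give $\langle\hat\lambda,u(d^k)\rangle\le b_k$, so

$$\tfrac\gamma2\|d^k\|^2\le b_k+\|\nabla g(x^k)\|\|d^k\|.$$

Thus $\|d^k\|=O(\rho)$, with all constants independent of $k$. For small $\rho$, induction keeps all iterates in $V$. Their limit points are Pareto critical and have positive definite Hessians. □

## 5 Examples

The first two examples show that the rates above do not follow from a sharper analysis of the earlier methods. Below, $\Gamma_2$ is the length safeguard parameter of [13, Algorithm 2].

**Example 1.** Let $F(x)=(x^2,x^4)$ on $\mathbb R$. The only Pareto critical point is $0$. It satisfies (SO) with $\lambda=(1,0)$, but not (SO⁺).

Fix $0<x\le1/2$ and $\sigma\ge0$ in (3). The unique minimizer of $u_2$ is $d=-\theta x$ with $0<\theta\le1/3$. At this point,

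$$u_1(d)-u_2(d)=\theta x^2\big[-(2-4x^2)+\theta(1-6x^2)\big]<0.$$

Hence $d$ is also the unique minimizer of $\max\{u_1,u_2\}$. It follows that $2x^k/3\le x^{k+1}<x^k$, from any $x^0\in\,]0,1/2]$, for the following methods:

- the Newton method of [8], which corresponds to $\sigma=0$;
- the method of [12] with exact derivatives and exact subproblem solutions;
- Algorithm 1 with $\tau=0$ and exact subproblem solutions.

The same holds for [13, Algorithm 2] when $12\Gamma_2(x^0)^2\le1$, since its safeguards are then inactive. In contrast, by Corollary 14, our Algorithm 2 reaches $0$ or converges to it R-quadratically from every starting point.

**Example 2.** Let

$$F_1(x)=x_1-x_1^2+x_2^2,\qquad F_2(x)=-x_1-x_1^2+x_2^2.$$

Every convex combination of the Hessians equals $\operatorname{diag}(-2,2)$, so the curvature hypotheses of [7, 8, 12, 13] fail. At the origin, $JF(0)d\le0$ means $d_1=0$, so (SO⁺) holds.

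Apply [13, Algorithm 2] at $(0,y)$, $y\ne0$, with $\Gamma_2\le1/4$ and the same shift $\rho>2$ for the two equal Hessians. By symmetry, the direction is $(0,-2y/(2+\rho))$. After any rescaling, its length is at most $|y|/2$. The iterates therefore converge to the origin no faster than linearly. By Theorems 9 and 12, any infinite sequence of either of our methods that accumulates at the origin converges to it Q-quadratically.

**Example 3.** In polar coordinates on $\mathbb R^2$, consider the polynomials

$$F_j=r^2\cos(2\theta+2\pi j/3)+r^4,\qquad j=1,2,3.$$

All gradients vanish at the origin, and in each direction one cosine is at least $1/2$. Thus (SO) holds. The Hessians at the origin have trace zero, so no single multiplier works for all directions. Theorem 12 covers limit points of this kind as well.

## 6 Final Remarks

With locally Lipschitz Hessians and globally solved subproblems, the second-order sufficient condition at one limit point is enough for a globally convergent multiobjective Newton-type method to converge R-quadratically. The augmentation that makes this possible preserves both the bound $F(x^k)\le F(x^0)$ and the $O(\varepsilon^{-3/2})$ evaluation complexity.

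The rates are asymptotic, the complexity bound does not count the work spent on the models, and we have not tested the methods numerically. Two theoretical questions remain open. We do not know whether another method can remove the logarithm in (16) under (SO) alone, or whether the same rates can be obtained with convex subproblems only.

## References

[1] M. Anitescu. A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming. *SIAM J. Optim.*, 12(4):949–978, 2002.

[2] G. Bigi. On sufficient second order optimality conditions in multiobjective optimization. *Math. Methods Oper. Res.*, 63:77–85, 2006.

[3] L. Calderón, M. A. Diniz-Ehrhardt, and J. M. Martínez. On high-order model regularization for multiobjective optimization. *Optim. Methods Softw.*, 37(1):175–191, 2022.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

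[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part II: worst-case function- and derivative-evaluation complexity. *Math. Program.*, 130:295–319, 2011.

[6] J. Chen, X. Jiang, L. Tang, and X. Yang. On the convergence of Newton-type proximal gradient method for multiobjective optimization problems. arXiv:2308.10140, 2023.

[7] J. Chen and X. Yang. Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792, 2026.

[8] J. Fliege, L. M. Graña Drummond, and B. F. Svaiter. Newton's method for multiobjective optimization. *SIAM J. Optim.*, 20(2):602–626, 2009.

[9] J. Fliege and A. I. F. Vaz. A method for constrained multiobjective optimization based on SQP techniques. *SIAM J. Optim.*, 26(4):2091–2119, 2016.

[10] D. Ghosh. Cubic regularization technique of the Newton method for vector optimization. arXiv:2505.11911, 2025.

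[11] I. Ginchev, A. Guerraggio, and M. Rocca. From scalar to vector optimization. *Appl. Math.*, 51(1):5–36, 2006.

[12] D. S. Gonçalves, M. L. N. Gonçalves, and J. G. Melo. A cubic regularization method for multiobjective optimization. arXiv:2506.08181, 2025.

[13] M. L. N. Gonçalves, F. S. Lima, and L. F. Prudente. Globally convergent Newton-type methods for multiobjective optimization. *Comput. Optim. Appl.*, 83:403–434, 2022. Statement numbers refer to the preprint of February 10, 2021.

[14] M. I. Henig. Proper efficiency with respect to cones. *J. Optim. Theory Appl.*, 36:387–407, 1982.

[15] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108:177–205, 2006.

[16] R. E. Steuer and E.-U. Choo. An interactive weighted Tchebycheff procedure for multiple objective programming. *Math. Program.*, 26:326–344, 1983.

[17] J. Wang, Y. Hu, C. K. W. Yu, C. Li, and X. Yang. Extended Newton methods for multiobjective optimization: majorizing function technique and convergence analysis. *SIAM J. Optim.*, 29(3):2388–2421, 2019.

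[18] Y. Wu, Y. Wang, and Y. Hu. Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization. arXiv:2606.30250, 2026.

[19] M.-C. Yue, Z. Zhou, and A. M.-C. So. On the quadratic convergence of the cubic regularization method under a local error bound condition. *SIAM J. Optim.*, 29(1):904–932, 2019.
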